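# Sample Gradients versus Exact Merit Values in Finite-Sum Optimization with Curved Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced SQP and SQCQP methods with an exact merit function consult a finite-sum objective through both sample gradients and exact values. In this paper, we determine how the two counts can be traded. Consider $N$ components with $L_F$-Lipschitz gradients, $n$ variables, $m$ equality constraints, and a feasible starting point with objective gap $\Delta$. Let $n_0=n-m$ and $T=L_F\Delta/\varepsilon^2$. We prove that a randomized method with $S$ sample gradients needs
$$
n\,\mathbf 1\{S\le N\}+\min\Big\{\sqrt{nn_0}\,T,\ \frac{n_0T^2}{1+S}\Big\}\mathbf 1\{S\le\sqrt N\,T\}
$$
exact values to find an $\varepsilon$-KKT point, up to absolute constants in both counts. The bound assumes that $T$ exceeds an absolute constant, that the constraints and their derivatives are evaluated polynomially many times, and that $n_0$ is at least a constant multiple of $\log^2(nT)$. It is attained for explicit equality constraints with polynomially bounded data by a SPIDER method that refreshes its estimator only on a subspace. Without sample gradients, the optimal count is $\Theta(n+\sqrt{nn_0}\,T)$, whereas $O(n_0T)$ values suffice for affine constraints.

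## 1 Introduction

Stochastic methods for constrained finite sums are usually compared by the number of sample gradients they use. The AVR-SS(QC)QP method of Tiwari and Ansary [1] has a second source of information. It builds SQP and SQCQP models from a SPIDER estimator, but evaluates the exact finite-sum objective in every Armijo test. A subsequent quasi-Newton method [2] does the same. The analysis in [1] gives almost-sure convergence of the KKT residual, and its oracle counts include only sample gradients. We ask how far that count can be reduced by any method with the same information.

For unconstrained problems, recursive estimators [3,4,5] find an $\varepsilon$-stationary point with $O(N+\sqrt N\,T)$ sample gradients. Peng, Tang, and Jia [8] proved a matching lower bound for individually smooth components, with an oracle that does not return the full objective. The stochastic lower bounds of Arjevani et al. [7] allow exact values, but use dimensions so large that these values do not help. For value-only methods, lower bounds that multiply dimension and accuracy appear in [9,10,11]. First-order lower bounds in fixed dimension appear in [12,13]. These results do not give an exchange rate between the two oracles.

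Nonlinear equality constraints raise a further question. A finite-difference gradient costs about $n$ values, although the feasible set has only $n_0$ dimensions. Riemannian zeroth-order methods [14] pay for $n_0$ directions, but their smoothness constants depend on the curvature of the feasible set. It is therefore unclear which dimension governs the cost when constraint information is cheap, as it is in [1].

We answer both questions. Under the restrictions stated in the abstract, our contributions are the following.

- We prove a joint lower bound on sample gradients and exact values for all randomized methods. It covers the iterates of AVR-SS(QC)QP for every batch schedule, refresh period, and switching rule.
- We give a method that attains the bound. Its objective counts hold for general equality and inequality constraints satisfying LICQ, and do not depend on constraint curvature.
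- We show that curvature raises the value-only complexity from $O(n_0T)$ to $\Theta(n+\sqrt{nn_0}\,T)$.
- We show that, with $T$ exact merit values and $N\le T$, the optimal number of sample gradients is $\Theta(\min\{n_0,\sqrt N\}\,T)$.

Several ingredients are borrowed. Sequential hard functions and the bounded radial map come from Carmon et al. [6]. Spreading a weak signal over all components follows [8]. The reuse of variables along a tree is the classical pebbling idea [18], and recursive hard functions also occur in [12,13]. The change-of-measure argument is standard in adaptive sensing [20]. Our algorithm combines the random refreshes of PAGE [5], sketch-and-project updates [15], finite-difference refreshes [16], and nonconvex proximal steps [17]. The main new device is to place the sequential obstacle in the constraints and the information needed to pass it in the objective.

Section 2 defines the problem and the oracles, and Section 3 describes the method. Section 4 proves the upper and lower bounds and derives their consequences. Section 5 discusses their scope.

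## 2 Preliminaries

We study
$$
(P):\qquad \min_{x\in\mathbb R^n}\ F(x)=\frac1N\sum_{r=1}^NF_r(x)\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le0,
$$
where $h$ has $m<n$ components and $n_0=n-m$. As in [1], let
$$
R_{\rm KKT}(x,\lambda,\mu)=\big(\nabla F(x)+J_h(x)^\top\lambda+J_c(x)^\top\mu,\ \ h(x),\ \ c(x)^+,\ \ \mu\odot c(x)\big).
$$
We call $x$ an *$\varepsilon$-KKT point* if $\|R_{\rm KKT}(x,\lambda,\mu)\|\le\varepsilon$ for some $\lambda$ and some $\mu\ge0$. Norms are Euclidean or the induced operator norms. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

**Assumption 1 (Smoothness and regularity).** The functions $F_r,h,c$ are twice continuously differentiable on $\mathbb R^n$, and each $\nabla F_r$ is $L_F$-Lipschitz. LICQ holds at every feasible point. A feasible $x^0$ is given, and $F(x^0)-F(x)\le\Delta$ for every feasible $x$.

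Let $T=L_F\Delta/\varepsilon^2\ge1$. Substitute $\varepsilon x/L_F$ for $x$, multiply $F_r$ by $L_F/\varepsilon^2$, and divide $h$ by $\varepsilon$. After the multipliers are rescaled, this divides the first two blocks of the residual by $\varepsilon$. The other two blocks will always be absent or zero. We therefore assume from now on that
$$
L_F=\varepsilon=1,\qquad \Delta=T.
$$

### 2.1 Oracles and budgets

A method is any measurable randomized procedure that knows $n,m,N,T,x^0$ and makes adaptive queries at arbitrary, possibly infeasible, points.

- A *gradient query* $(r,x)$ returns $F_r(x)$ and $\nabla F_r(x)$.
- A *value query* $x$ returns all of $F_1(x),\dots,F_N(x)$ exactly. Our algorithm uses only their mean.
- A *constraint query* $x$ returns the values, Jacobians, and Hessians of the constraints.

The method has *budgets* $(S,W,Q)$ if it makes at most $S$ gradient queries, $W$ value queries, and $Q$ constraint queries. The hard problems have the following form.

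**Assumption 2 (Explicit equality constraints).** There are no inequalities, $x=(y,\zeta)\in\mathbb R^{n_0}\times\mathbb R^m$, and $h(x)=\zeta-\psi(y)$. The quantities $\|\nabla F(x^0)\|$ and $\|J_\psi(y^0)\|$, and the Lipschitz constant of $J_\psi$, are at most $nT$.

For fixed $Q$, let $W^\star(S)$ be the least $W$ for which some method with budgets $(S,W,Q)$ returns an $\varepsilon$-KKT point with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2. We compare it with
$$
\boxed{\ \mathcal W(S)=n\,\mathbf 1\{S\le N\}+\min\Big\{\sqrt{nn_0}\,T,\ \frac{n_0T^2}{1+S}\Big\}\mathbf 1\{S\le\sqrt N\,T\}.\ }
$$

## 3 A SPIDER Method with Subspace Refreshes

Only two parts of the estimator error matter at a given iteration. The part along the step affects descent, and the part in the tangent space affects stationarity. The method refreshes only these parts. If curvature later rotates the remaining error into the tangent space, a later refresh removes it.

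For a parameter $q>0$, set
$$
b=\min\{q,q^2\},\quad \rho=\min\{1,1/q\},\quad \Lambda=\max\{1,1/q\},\quad \gamma=8\Lambda,\quad I=\lceil7000\Lambda T\rceil .
$$
Thus $b\Lambda=q$, $\rho\Lambda=1/q$, and $b\rho\Lambda^2=1$.

Given a feasible $x^k$ and an estimator $g^k$, we choose a feasible $x^{k+1}=x^k+d^k$ such that
$$
(g^k)^\top d^k+\frac\gamma2\|d^k\|^2\le0,\qquad
\big\|g^k+\gamma d^k+J_h(x^{k+1})^\top\lambda+J_c(x^{k+1})^\top\mu\big\|\le\frac14 \tag{1}
$$
for some $\lambda$ and some $\mu\ge0$ with $\mu\odot c(x^{k+1})=0$. By LICQ, a nearest feasible point to $x^k-g^k/\gamma$ qualifies. This step does not access the objective. For quadratic constraints, that projection is the SQCQP subproblem of [1] with $G^k=\gamma I$.

Forward differences along an orthonormal basis of a $j$-dimensional subspace give the projection of $\nabla F(x)$ onto it, to any prescribed accuracy $\delta>0$, using $j+1$ values.

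**Algorithm 1.**

1. Compute $g^0$ with $\|g^0-\nabla F(x^0)\|\le\delta$, using either $N$ gradient queries or $n+1$ value queries. We call this the *start-up cost*.
2. For $k=0,\dots,I-1$:
   - Find $x^{k+1}$ satisfying (1). Let $P_k$ be the orthogonal projector onto $\ker J_h(x^{k+1})+\operatorname{span}\{d^k\}$.
   - With probability $\rho$, obtain $\widehat g^k$ from $g^k$ by replacing $P_kg^k$ with the finite-difference estimate of $P_k\nabla F(x^k)$. Otherwise set $\widehat g^k=g^k$.
   - Independently draw a multiset $\mathcal B_k$ of uniform indices whose size is Poisson with mean $b$. Set
   $$g^{k+1}=\widehat g^k+\frac1b\sum_{r\in\mathcal B_k}\big(\nabla F_r(x^{k+1})-\nabla F_r(x^k)\big).$$
3. Return a uniformly chosen point among $x^1,\dots,x^I$.

We call this the mixed variant (M). In the value-only variant (Z), each sampled $\nabla F_r$ is replaced by a fixed coordinate finite-difference approximation $\mathsf G$ of $\nabla F$, with $\|\mathsf G(x)-\nabla F(x)\|\le\delta$ for all $x$. In the gradient-only variant (G), a refresh computes $P_k\nabla F(x^k)$ from $N$ gradient queries. For (M) and (G), put $\mathsf G=\nabla F$.

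## 4 Complexity Analysis

We first analyze Algorithm 1. We then construct the hard problems, bound the information carried by each query, and combine the results.

### 4.1 Upper Bounds

Define
$$
\mathcal D=\sum_{k<I}\mathbb E\|d^k\|^2,\qquad \mathcal X=\sum_{k<I}\mathbb E\|P_k(g^k-\nabla F(x^k))\|^2 .
$$
Both are finite by induction, since $\|d^k\|\le2\|g^k\|/\gamma$.

**Lemma 4.1 (Projected estimator error).** *Suppose Assumption 1 holds and $\delta$ is sufficiently small in terms of $q$ and $T$. Then $\mathcal X$ and each $\mathbb E\|g^k-\nabla F(x^k)\|^2$ are at most $4\Lambda^2\mathcal D+1$.*

*Proof.* Let $e^k=g^k-\mathsf G(x^k)$, and condition on the history through the choice of $x^{k+1}$. A refresh replaces $P_ke^k$ by a vector of norm at most $2\delta$ in the same subspace. The Poisson increment has mean $\mathsf G(x^{k+1})-\mathsf G(x^k)$ and variance at most $(\|d^k\|+2\delta)^2/b$. Hence
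$$
\mathbb E\|e^{k+1}\|^2\le\mathbb E\|e^k\|^2-\rho\,\mathbb E\|P_ke^k\|^2+\frac2b\mathbb E\|d^k\|^2+\Big(4+\frac8b\Big)\delta^2 .
$$
Summing and dividing by $\rho$ gives, for small $\delta$,
$$
\rho^{-1}\mathbb E\|e^k\|^2+\sum_{j<k}\mathbb E\|P_je^j\|^2\le2\Lambda^2\mathcal D+\frac14,\qquad k\le I .
$$
The claims follow from $\|\mathsf G-\nabla F\|\le\delta$ once $2I\delta^2\le1/2$. ∎

**Theorem 4.1 (Upper bounds).** *Suppose Assumption 1 holds. After the start-up cost, each of the following suffices to return an $\varepsilon$-KKT point with probability at least $1/2$:*

- *(M) $S$ gradient queries and $Cn_0T^2/(1+S)$ value queries, for any integer $S\ge0$;*
- *(Z) $C\sqrt{nn_0}\,T$ value queries;*
- *(G) $C\sqrt N\,T$ gradient queries.*

*Here the steps (1) are computed from the constraints alone. Under Assumption 2, they require at most $(nT)^C$ constraint queries in total.*

*Proof.* Since $P_kd^k=d^k$, smoothness, (1), and Young's inequality give
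$$
F(x^{k+1})-F(x^k)\le-\frac52\Lambda\|d^k\|^2+\frac1{4\Lambda}\|P_k(g^k-\nabla F(x^k))\|^2 .
$$
Summing and applying Lemma 4.1 yields $\frac32\Lambda\mathcal D\le T+\frac14$. Therefore $\Lambda\mathcal D\le T$ and $\mathcal X\le5\Lambda T$.

The component of $g^k-\nabla F(x^k)$ in the range of $J_h(x^{k+1})^\top$ can be absorbed into $\lambda$. By (1), the smallest KKT residual at $x^{k+1}$ is thus at most $\frac14+Y_k$, where
$$
Y_k=9\Lambda\|d^k\|+\|P_k(g^k-\nabla F(x^k))\| .
$$
For a uniform index $k$, we have $\mathbb EY_k^2\le172\Lambda T/I<1/40$. The residual therefore exceeds $3/4$ with probability at most $0.1$.

The expected numbers of sampled indices and refreshes are at most $CqT$ and $CT/q$. A finite-difference refresh costs at most $n_0+2$ values. For (M), take $q=(1+S)/(CT)$, so that the expected number of gradient queries is at most $(1+S)/10$. For (Z), take $q=\sqrt{n_0/n}$. For (G), take $q=\sqrt N$. By Markov's inequality, each stated objective budget is exceeded with probability at most $0.1$.

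Under Assumption 2, compute the step by gradient descent from $y^k$ on
$$
\phi(y)=\frac\gamma2\big\|(y,\psi(y))-x^k+g^k/\gamma\big\|^2 .
$$
Any $y$ with $\phi(y)\le\phi(y^k)$ and $\|\nabla\phi(y)\|\le1/4$ gives (1), with $\lambda$ the negative of the $\zeta$-block of $g^k+\gamma d^k$. On the initial sublevel set, $\|y-y^k\|\le\|g^k\|$ and
$$
\|\nabla^2\phi\|\le L_\phi:=\gamma+\gamma(nT)^2\big(1+\|y^k-y^0\|+\|g^k\|\big)^2+nT\|g^k\| .
$$
Step length $1/L_\phi$ therefore finds such a $y$ within $1+16L_\phi\|g^k\|^2/\gamma$ queries. In all three variants, $\Lambda\le CnT$. Lemma 4.1 and $\Lambda\mathcal D\le T$ then give $\sum_k\mathbb E(\|x^k-x^0\|+\|g^k\|)\le(nT)^C$. By Markov's inequality, $(nT)^C$ constraint queries suffice with probability at least $0.9$.

We stop whenever a budget would be exceeded. The total failure probability is at most $0.4$. ∎

### 4.2 A Chain with Reusable Variables

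For the lower bounds, assume
$$
T\ge C,\qquad Q\ge nT,\qquad n_0\ge C\log(nT)\log Q. \tag{2}
$$
Let $B\le K\le nT$ be powers of two. Consider the complete binary tree with root $o$ and leaves $t=1,\dots,K$, numbered from left to right. The children of a node $u$ are $u0$ and $u1$, and leaves have height $0$. We list the nodes in post-order, so that each node follows its descendants. The $B$ leaves below a node $i$ of height $\ell_B=\log_2B$ form *group* $i$.

Split $y\in\mathbb R^{n_0}$ into blocks, two for each height. Left children of a given height share one block, right children share the other, and the root counts as a left child. The two leaf blocks have dimension $d_0=\lfloor n_0/4\rfloor$. If $K>1$, the others have dimension $\lfloor n_0/(4\log_2K)\rfloor$. Remaining coordinates are unused. By (2), all block dimensions exceed a large multiple of $\log Q$.

Assign to height $\ell$ the scale
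$$
s_\ell=(3/2)^\ell\quad(\ell<\ell_B),\qquad s_\ell=B(3/2)^{\ell-\ell_B}\quad(\ell\ge\ell_B).
$$
Then $s_0=1$, $s_{\ell+1}\ge\frac32s_\ell$, $s_\ell\le2^\ell$, and $\sum_{\ell\ge1}s_\ell2^{-\ell}\le7$.

Each node $u$, with height $\ell$ and block $y_u$, has a *key* $a_u$ of the same dimension as $y_u$. Define
$$
\pi(w)=\frac w{\sqrt{1+\|w\|^2}},\qquad \pi_u=\pi(y_u/s_\ell),\qquad z_u=a_u^\top\pi_u,\qquad \bar z_u=z_u+20 .
$$
Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values elsewhere. Write $\theta_j(z)=\theta(z-j)$.

Set $E_0=40$, $D_\ell=2E_{\ell-1}+40s_\ell$, and $E_\ell=D_\ell+40s_\ell$, so that $E_\ell\le600\cdot2^\ell$. For a leaf, let $R_t=\bar z_t$. For an internal node, let
$$
\begin{aligned}
Z_u&=R_{u0}+\theta_5(z_{u0})\big(R_{u1}+\theta_5(z_{u1})s_\ell\bar z_u\big),\\
R_u&=\theta_1(z_u)s_\ell\bar z_u+\theta_2(z_u)D_\ell+(1-\theta_2(z_u))Z_u .
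\end{aligned} \tag{3}
$$
Once $z_u\ge3$, the constant $D_\ell$ replaces the contribution of the subtree, and its blocks become free for reuse.

Let $R=R_o$, and let $\Gamma(y)$ be the sum of $\|y_u\|^2/(2s_\ell)$ over the distinct blocks. Define the weights
$$
\omega_o=1,\qquad \omega_{u0}=\omega_u(1-\theta_2(z_u)),\qquad \omega_{u1}=\omega_{u0}\theta_5(z_{u0}).
$$
Unrolling (3) gives
$$
\Gamma-R=\psi_0-\sum_t\omega_tz_t,\qquad \psi_0:=\Gamma-20\sum_t\omega_t-\sum_{u\ \rm internal}\omega_u\varphi_u, \tag{4}
$$
where
$$
\varphi_u=s_\ell\bar z_u\big[\theta_1(z_u)+(1-\theta_2(z_u))\theta_5(z_{u0})\theta_5(z_{u1})\big]+D_\ell\theta_2(z_u).
$$
When $B\ge2$, we also give each group the gate
$$
\chi_i=\prod_u(1-\theta_3(z_u))\prod_{u'}\theta_4(z_{u'}).
$$
Here $u$ runs over $i$ and its ancestors, and $u'$ runs over the left siblings of these nodes.

**Lemma 4.2 (Sparsity and locality).** *The following hold for arbitrary keys.*

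*(a) At any $y$, at most two nodes of each height have nonzero weight, and two such nodes are siblings. At most one gate is nonzero, and $\chi_i=1$ if a leaf of group $i$ has nonzero weight. Where a weight or gate vanishes, so do all its derivatives.*

*(b) For a leaf $t$, let $U_t$ be the open set on which $z_u<1$ for $u=t$ and all ancestors $u$ of $t$. On $U_t$, the function $\psi_0$, the weights, and the gates are unchanged if the keys of $t$ and all later nodes are replaced by zero.*

*Proof.* (a) Take two distinct nodes of equal height, and let $u$ be the left child of their lowest common ancestor. If they are not siblings, a nonzero weight requires $z_u<3$ for the left node and $z_u>5$ for the right one. For two gates, the corresponding requirements are $z_u<4$ and $z_u>4$. The inequalities forced by a nonzero leaf weight make every factor of its group's gate equal to $1$. Finally, any factor that vanishes does so to infinite order.

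(b) Let $\mathcal A$ consist of $t$ and its ancestors. For $u\in\mathcal A$, all $\theta_j(z_u)$ with $j\ge1$ vanish, both before and after the replacement. The only other occurrence of $z_u$ is the factor $\bar z_u$ in $\varphi_u$. Its coefficient vanishes, because one child of $u$ lies in $\mathcal A$. Every remaining later node lies in the subtree of the right sibling of some $u\in\mathcal A$. Each term involving such a node contains the zero factor $\theta_5(z_u)$ or $\theta_4(z_u)$. ∎

**Lemma 4.3 (Smoothness and nonstationarity).** *Suppose $12\le\|a_u\|\le20$ for all $u$. Then $0\le R\le600K$ and $\|\nabla^2\psi_0\|\le C$. For $j=1,2$, we have $\|\nabla^j\omega_t\|\le C$ and $\|\nabla^j\chi_i\|\le CB^{-j}$. Moreover,*
$$
\boxed{\ z_o(y)\le6\quad\Longrightarrow\quad\|\nabla(\Gamma-R)(y)\|\ge1/2.\ } \tag{5}
$$

*Proof.* Since $0\le\bar z_u\le40$, induction gives $0\le Z_u\le D_\ell$ and $0\le R_u\le E_\ell$.

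The first two derivatives of $\pi$ are bounded independently of dimension, so $\|\nabla^jz_u\|\le Cs_\ell^{-j}$. A weight or gate at height $\ell$ is a product of factors in $[0,1]$, with at most two from each height $\ell'\ge\ell$. The product rule and the geometric growth of the scales bound its $j$th derivative by $Cs_\ell^{-j}$. Also, $\|\nabla^j\varphi_u\|\le C2^\ell s_{\ell-1}^{-j}$ for $j=0,1,2$. Thus $\|\nabla^2(\omega_u\varphi_u)\|\le C(8/9)^\ell$. Summing over heights with Lemma 4.2(a) gives $\|\nabla^2\psi_0\|\le C$.

For (5), regard $R$ as a function of the variables $z_u$. By (3),
$$
\frac{\partial R}{\partial z_u}=\omega_u\Big(\frac{\partial R_u}{\partial z_u}+\text{a nonnegative term}\Big),
$$
where the last term comes from $\theta_5'(z_u)$ in the parent's formula. For a leaf, $\partial R_u/\partial z_u=1$. For an internal node, $Z_u\le D_\ell$ gives
$$
\frac{\partial R_u}{\partial z_u}\ge s_\ell\big[\theta_1(z_u)+(1-\theta_2(z_u))\theta_5(z_{u0})\theta_5(z_{u1})\big].
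$$

Choose a node $u$ of least height with $\omega_u=1$ and $z_u\le6$. The root shows that one exists. We claim that $\partial R/\partial z_u\ge s_\ell$. This is immediate if $u$ is a leaf or $z_u\ge2$. Otherwise $\omega_{u0}=1$, so minimality gives $z_{u0}>6$. Then $\omega_{u1}=1$ and $z_{u1}>6$, which proves the claim.

All other nodes using the block $y_u$ have zero weight. With $w=y_u/s_\ell$, that block of $\nabla(R-\Gamma)$ is therefore
$$
g=AJ_\pi(w)a_u-w\qquad\text{for some }A\ge1 .
$$
Let $\tau=\sqrt{1+\|w\|^2}$. The matrix $J_\pi(w)$ has eigenvalue $\tau^{-3}$ along $w$ and $\tau^{-1}$ on its orthogonal complement. If $\|w\|\le1$, then $\|g\|\ge12/2^{3/2}-1>1/2$.

Suppose $\|w\|>1$, and write $a_u=\alpha w/\|w\|+a_\perp$ with $a_\perp\perp w$. If $A\alpha/\tau^3\le1/2$, the component of $g$ along $w$ has size at least $1/2$. Otherwise $\alpha>0$, and $z_u\le6$ gives $\alpha\le6\sqrt2$. Then $\|a_\perp\|^2\ge144-72\ge\alpha^2$, so $\|g\|\ge A\|a_\perp\|/\tau>1/2$. ∎

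### 4.3 The Hard Problems

Draw the keys independently, with $a_u\sim\mathcal N(0,256\,\mathrm{Id}/d)$ in a block of dimension $d$. For an integer $1\le M\le N$, let
$$
v_{t,r}=a_t+\sqrt M\,\xi_{t,r},\qquad \xi_{t,r}\sim\mathcal N(0,\eta^2\,\mathrm{Id}/d_0),\qquad r=1,\dots,M .
$$
The noises are independent, and $\eta\le1/2$ is a small absolute constant. Let $\bar v_t$ be the mean of $v_{t,r}$ over $r$, so that $\bar v_t-a_t\sim\mathcal N(0,\eta^2\,\mathrm{Id}/d_0)$. Let $\mathbf v_{i,r}\in\mathbb R^{Bd_0}$ concatenate the $v_{t,r}$ of group $i$. Define
$$
f_r(y)=\psi_0(y)-\sum_t\omega_t(y)\,v_{t,r}^\top\pi_t(y).
$$

Set $\bar B=1$ if $m<n_0$. Otherwise let $\bar B\ge2$ be the largest power of two with $\bar Bd_0<m$. In both cases, $n/(2n_0)\le\bar B\le n$. For $B\le\bar B$, we use three constructions.

*Flat problem ($B=1$).* Take $\psi=0$ and $F_r(x)=f_r(y)$.

*Curved problem ($B\ge2$).* Use a scalar state $\zeta_0$ and states $\zeta'=(\zeta_1,\dots,\zeta_B)\in\mathbb R^{Bd_0}$, and constrain all remaining states to zero. With $t(i,j)$ denoting the $j$th leaf of group $i$, impose
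$$
\zeta_0=\psi_0(y),\qquad \zeta_j=\psi_j(y):=\sum_i\omega_{t(i,j)}(y)\,\pi_{t(i,j)}(y).
$$
The components are
$$
\boxed{\ F_r(x)=\zeta_0-\big(1-\theta_1(\|\zeta'\|^2/B^2)\big)\sum_i\chi_i(y)\,\mathbf v_{i,r}^\top\zeta'.\ } \tag{6}
$$

*Linear-objective problem ($K=B\ge2$).* Use the same constraints, with $F_r(x)=\zeta_0-\mathbf v_{o,r}^\top\zeta'$.

By Lemma 4.2(a), feasible points of the last two problems have $\|\zeta'\|\le2\le B$. The same lemma shows that $F_r(y,\psi(y))=f_r(y)$ in all three problems.

Finally, replace $F_r(x)$ by $C_0\varsigma F_r(x/\varsigma)$ and $\psi(y)$ by $\varsigma\psi(y/\varsigma)$. Here $\varsigma=T/(C_1K)$, and $C_0,C_1$ are absolute constants. To obtain $N$ components, take $\lfloor N/M\rfloor$ copies of each, multiply them by $N/(M\lfloor N/M\rfloor)\le2$, and add zero components. The starting point is the feasible point with $y^0=0$. It does not depend on the random data.

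**Lemma 4.4 (Admissibility).** *There is an absolute constant $\kappa_1\in(0,1]$ with the following property. If $K\sqrt{M/B}\le\kappa_1T$, then with probability at least $0.95$, the flat or curved problem satisfies Assumptions 1 and 2 and all its $\varepsilon$-KKT points have $z_o(y/\varsigma)>6$. For the linear-objective problem, this holds for every $M\le N$ without the inequality.*

*Proof.* By Gaussian norm concentration and (2), with probability at least $0.95$ we have, for all indices,
$$
12\le\|a_u\|\le20,\qquad \|\bar v_t-a_t\|\le2\eta,\qquad \|v_{t,r}\|\le21\sqrt M .
$$
The union bound for the last condition uses $M\le T^2$. That condition is omitted for the linear-objective problem.

We first work before rescaling. By (4), the mean of the $f_r$ is
$$
f=\Gamma-R-\sum_t\omega_t(\bar v_t-a_t)^\top\pi_t .
$$
The last sum and its gradient are bounded by $C\eta$. Fix $\eta$ so that this is at most $1/4$. Then $f(0)-\inf f\le CK$, and $\|\nabla f\|\ge1/4$ wherever $z_o\le6$.

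At such a point, let $w=\nabla f/\|\nabla f\|$. The derivative of $F$ along the tangent vector $(w,J_\psi w)$ equals $\|\nabla f\|$. The maps $\psi_0-f$ and $(\psi_1,\dots,\psi_B)$ have derivatives bounded by $C$, so this vector has norm at most $C+\|\nabla f\|$. The tangential gradient of $F$ thus has norm at least $1/C$.

In the flat problem, $\|\nabla^2F_r\|\le C\sqrt M$. In (6), only one group contributes at each point. The coefficient of its linear form has $j$th derivative at most $CB^{-j}$ and vanishes unless $\|\zeta'\|\le\sqrt2B$. Hence
$$
\|\nabla^2F_r\|\le C\max_i\|\mathbf v_{i,r}\|/B\le C\sqrt{M/B}.
$$
In the linear-objective problem, this Hessian is zero.

Choose $C_0$ so that the rescaled tangential gradient has norm at least $3$, and then $C_1$ so that the gap is at most $T$. The rescaled component Hessians are at most $CK\sqrt{M/B}/T\le1$ for small $\kappa_1$. Furthermore, $\|\nabla F(x^0)\|\le C\sqrt B$, $\|J_\psi(0)\|\le1$, and $J_\psi$ has Lipschitz constant at most $CK/T\le Cn$. These bounds are at most $nT$. LICQ holds because $J_h=[-J_\psi\ \ \mathrm{Id}]$.

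Let $x=(y,\zeta)$ be an $\varepsilon$-KKT point and $\bar x=(y,\psi(y))$. Then $\|x-\bar x\|\le1$ and $J_h(x)=J_h(\bar x)$. The tangential gradient at $\bar x$ therefore has norm at most $2$, which forces $z_o(y/\varsigma)>6$. ∎

### 4.4 Information in the Objective Queries

We reduce the optimization problem to a game. All leaves start locked, and a player who knows neither the leaf keys nor the noises has three moves.

- A *row query* $(i,r)$ returns $\mathbf v_{i,r}$.
- A *column query* $(i,w)$ returns $\mathbf v_{i,r}^\top w$ for all $r\le M$.
- A *test* $w$, with $\|w\|\le1$, asks whether $a_t^\top w\ge1$ for the first locked leaf $t$. If so, $t$ is unlocked and $a_t$ is disclosed.

The player wins by unlocking every leaf.

We use the following case of the Brascamp–Lieb inequality [19]. If the density of a random vector $a$ is proportional to $e^{-\|a\|^2/(2\sigma^2)}$ times a log-concave function, then $\operatorname{Var}(a^\top w)\le\sigma^2\|w\|^2$ for every $w$.

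**Lemma 4.5 (Cost of unlocking).** *Suppose (2) holds. If a player wins with probability at least $0.4$ using at most $S'$ row queries, $W'$ column queries, and $Q^3$ tests, then*
$$
\frac{S'}M+\frac{W'}{n_0B}\ge\frac K{CB}.
$$

*Proof.* Orthogonalize the queries separately for each pair $(i,r)$. The player then observes at most $S'Bd_0+W'M$ scalars $\mathbf v_{i,r}^\top w$, where $w$ is a unit vector orthogonal to those used earlier for that pair. Let $\mathbf a_i$ concatenate the keys of group $i$. Given the keys and the past, each scalar is Gaussian with mean $\mathbf a_i^\top w$ and variance $M\eta^2/d_0$.

Let $\mathbb P$ be the joint law of the keys, the player's random seed, and the transcript. Given the player's information at any time, the density of the undisclosed keys is proportional to their Gaussian prior times Gaussian likelihoods and indicators of half-spaces. The Brascamp–Lieb inequality gives
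$$
\operatorname{Var}_{\mathbb P}(\mathbf a_i^\top w\mid\text{past})\le256/d_0 .
$$

Define a second law $\mathbb P'$ by changing only the scalar observations. Each is now Gaussian with the same variance, but with mean $\mathbb E_{\mathbb P}[\mathbf a_i^\top w\mid\text{past}]$, regarded as a fixed function of the player's information. Tests and disclosures remain truthful. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le(S'Bd_0+W'M)\,\frac{128}{M\eta^2}. \tag{7}
$$

Under $\mathbb P'$, the key $a_t$ has not influenced the transcript when $t$ becomes the first locked leaf. The vectors the player would test if all further tests failed are also independent of $a_t$. The conditional probability of unlocking $t$ is therefore at most
$$
Q^3e^{-d_0/512}\le e^{-d_0/1024}.
$$
Consequently $\mathbb P'(\text{win})\le e^{-Kd_0/1024}$. Data processing for this event yields
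$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge0.4\,Kd_0/1024-\log2\ge Kd_0/C .
$$
Combine this with (7), divide by $Bd_0$, and use $d_0\ge n_0/5$. ∎

### 4.5 Lower Bounds

We say that a method *reaches* an $\varepsilon$-KKT point if its output, or any point at which it queries the constraints, is one. We prove the lower bounds for this weaker requirement. They therefore remain valid when the iterates are checked by a free exact stopping test, as in [1]. We treat the output as one additional constraint query.

**Lemma 4.6 (Reduction to the game).** *Suppose (2) holds. Let a method with budgets $(S,W,Q)$ reach an $\varepsilon$-KKT point with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2. For the parameters allowed in Lemma 4.4,*
$$
\frac SM+\frac W{n_0B}\ge\frac K{CB}. \tag{8}
$$
*For the flat and curved problems, we assume here that $S\le T^2$ and $W\le nT$.*

*Proof.* We undo the known rescaling. The player draws the internal keys and runs the method, enforcing its budgets.

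At a query point $(y,\zeta)$, the player tests $\pi_t(y)$ for the first locked leaf $t$, and repeats until a test fails or the game is won. If the test fails at $t$, the player answers the query using $\psi_0$, the weights, and the gates computed with the keys of $t$ and all later nodes set to zero. All earlier keys are available. By Lemma 4.2(a), a gradient answer needs at most two row queries, and a value answer at most two column queries. A constraint answer needs neither.

For the linear-objective problem, objective queries are answered directly by one row or column query, without tests. In every case, at most $Q^3$ tests are made.

Call an answer preceded by a failed test *unsafe* if $z_u(y)\ge1$ for some internal node $u$ that still has a locked leaf below it. The simulation does not use $a_u$ until all leaves below $u$ are unlocked. For a fixed query index and node, this event thus has probability at most $e^{-d/512}$, where $d$ is the block dimension. By (2), an unsafe answer occurs with probability at most $0.05$.

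At every other failed test, $y\in U_t$, so Lemma 4.2(b) shows that the answer is exact. In the absence of unsafe answers, the simulated and true runs agree until the player wins.

With probability at least $0.475$, the conclusion of Lemma 4.4 holds and the true run reaches a point with $z_o>6$. If $K=1$, the test at that point wins. If $K>1$, any remaining locked leaf would make the answer unsafe. The player therefore wins with probability at least $0.425$, and Lemma 4.5 applies. ∎

**Theorem 4.2 (Lower bounds).** *Suppose (2) holds. Let a method with budgets $(S,W,Q)$ reach an $\varepsilon$-KKT point with probability at least $1/2$ on every problem satisfying Assumptions 1 and 2.*

*(a) If $S\le N/C$, then $W\ge n/C$.*

*(b) If $S\le T\min\{\sqrt N,T\}/C$, then*
$$
\boxed{\ W\ge\frac1C\min\Big\{\sqrt{nn_0}\,T,\ \frac{n_0T^2}{1+S}\Big\}.\ }
$$

*Proof.* (a) If $\bar B\ge2$, apply (8) to the linear-objective problem with $K=B=\bar B$ and $M=N$. Since $n_0\bar B\ge n/2$, this gives $S/N+W/n\ge1/C$.

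If $\bar B=1$, take $K=B=1$, $M=N$, and $\psi=0$. On the leaf block, let
$$
F_r(x)=\tfrac12\|y_1\|^2-v_{1,r}^\top y_1 .
$$
With probability at least $0.95$, we have $12\le\|a_1\|\le20$ and $\|\bar v_1-a_1\|\le1$. The problem is then admissible. Every $\varepsilon$-KKT point satisfies $\|y_1-a_1\|\le2$, and hence $a_1^\top\pi(y_1)\ge1$. The player answers objective queries by row and column queries, and tests $\pi(y_1)$ at each constraint query. Lemma 4.5 again gives $S/N+W/n\ge1/C$. This proves (a).

(b) We may assume $W\le nT$. Let $B\le\bar B$ be a power of two, and let $M\le N$ satisfy $\sqrt{BM}\le\kappa_1T$. Choose $K/B$ to be the largest power of two not exceeding $\kappa_1T/\sqrt{BM}$. Then $K\le nT$, and (8) gives
$$
\frac SM+\frac W{n_0B}\ge\frac{\kappa_2T}{\sqrt{BM}} \tag{9}
$$
for an absolute constant $0<\kappa_2\le\kappa_1$.

Set $\beta=2(1+S)/(\kappa_2T)$.

- If $\beta\ge1$, take $B=1$ and $M=\lceil\beta^2\rceil$. The hypothesis on $S$ ensures $M\le\min\{N,\kappa_1^2T^2\}$.
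- If $\beta<1$, take $M=1$ and let $B$ be the largest power of two not exceeding $\min\{\bar B,\beta^{-2}\}$. Then $\sqrt B\le1/\beta\le\kappa_1T$.

In both cases,
$$
\tfrac12\min\{\bar B,\beta^{-2}\}\le B/M\le\beta^{-2}.
$$
The upper inequality makes $S/M$ at most half the right side of (9). Hence $W\ge\frac12\kappa_2n_0T\sqrt{B/M}$. The lower inequality and $\bar B\ge n/(2n_0)$ complete the proof. ∎

### 4.6 The Optimal Trade-off

**Theorem 4.3 (Matching bounds).** *Suppose $T\ge C$, $Q\ge(nT)^C$, and $n_0\ge C\log(nT)\log Q$. Then, for every $N\ge1$ and every integer $S\ge0$,*
$$
\boxed{\ C^{-1}\,\mathcal W(CS)\le W^\star(S)\le C\,\mathcal W(S/C).\ }
$$

*Proof.* Theorem 4.2 gives both terms of the lower bound, except possibly when $T^2<CS\le\sqrt N\,T$. In that case $CS\le N$, and the second term is at most $n_0$, so part (a) suffices.

For the upper bound, use variant (G) if $S/C>\max\{N,\sqrt N\,T\}$. Otherwise, pay the start-up cost with values if $S/C\le N$, and with gradients if not. Then use the cheaper of variant (Z) and variant (M) with $\lfloor S/2\rfloor$ gradients. This proves the claim when $S/C\le\sqrt N\,T$. In the remaining case, $\sqrt N\,T<S/C\le N$. Then $S>T^2$, so variant (M) adds only $O(n_0)$ values to the start-up cost. ∎

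**Corollary 4.1 (Cost of constraint curvature).** *Under the conditions of Theorem 4.3,*
$$
W^\star(0)=\Theta\big(n+\sqrt{n(n-m)}\;T\big).
$$
*For affine equality constraints, $O((n-m)T)$ values suffice.*

*Proof.* If $n_0T^2<\sqrt{nn_0}\,T$, then $\sqrt{nn_0}\,T<n$. Thus $\mathcal W(0)$ has the stated order in all cases. For affine constraints, parametrize the feasible set isometrically and apply variant (Z) in dimension $n_0$. ∎

The next budget corresponds, up to constants, to one exact merit evaluation per iteration of a method with $O(T)$ iterations.

**Corollary 4.2 (Line-search budget).** *Suppose the conditions of Theorem 4.3 hold and $N\le T$. With at most $T$ value queries, the least sufficient number of gradient queries is*
$$
\Theta\big(\min\{n-m,\sqrt N\}\,T\big).
$$

*Proof.* Since $\sqrt{nn_0}\ge n_0>C$, Theorem 4.2(b) gives either $S>\sqrt N\,T/C$ or $1+S\ge n_0T/C$. Conversely, pay the start-up cost with $N\le T$ gradients. Then use variant (G), or variant (M) with $\lceil Cn_0T\rceil$ gradients. ∎

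## 5 Conclusions

Under the conditions of Theorem 4.3, we have determined how far exact merit values can reduce the sample-gradient count of methods with the information used by AVR-SS(QC)QP. In the intermediate range, the optimal product of the two counts is of order $(n-m)T^2$. In the setting of Corollary 4.2, SPIDER's factor $\sqrt N$ can be replaced by $\min\{n-m,\sqrt N\}$, and by nothing of smaller order. This saving depends on the price of an exact value. If each value is charged as $N$ gradient queries, Theorem 4.2 gives a total cost of $\Omega(N+\sqrt N\,T)$.

Two restrictions remain. First, the lower bounds require polylogarithmically many degrees of freedom. Second, the curved examples hide information in the constraints, so they rely on the budget $Q$. For $S\ge T$, Theorem 4.2(b) uses only the flat problem and holds even when the constraints are completely known. We do not know whether the bound $\Omega(n+\sqrt{nn_0}\,T)$ persists for completely known curved constraints.

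## References

1. G. Tiwari, M. A. T. Ansary. Adaptive variance-reduced stochastic sequential (quadratic constrained) quadratic programming. arXiv:2610.18428.
2. G. Tiwari, M. A. T. Ansary. Variance-reduced stochastic quasi-Newton SQCQP method for nonlinear programming problems. arXiv:2611.04403.
3. L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
4. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
5. Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
6. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
7. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program. 199, 2023.
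8. Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
9. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
10. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
11. H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.
12. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
13. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
14. J. Li, K. Balasubramanian, S. Ma. Stochastic zeroth-order Riemannian derivative estimation and optimization. Math. Oper. Res. 48, 2023.
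15. F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. NeurIPS, 2018.
16. K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.
17. Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. NeurIPS, 2019.
18. M. S. Paterson, C. E. Hewitt. Comparative schematology. Project MAC Conference on Concurrent Systems and Parallel Computation, 1970.
19. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 1976.
20. E. Arias-Castro, E. J. Candès, M. A. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory 59, 2013.
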